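# Meeting times of reversible Markov chains on planar and minor-free graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how quickly two independent stationary copies of a finite reversible Markov chain can meet when its transitions are confined to a planar graph, or to any graph excluding a fixed minor. For every stationary distribution $\pi$ we give an explicit quantity $T(\pi)$, computed from the sorted entries of $\pi$. Up to constants depending only on the excluded minor, $T(\pi)$ is the least possible value of one plus the expected meeting time. It is also the least possible norm in $\ell^2(\pi\otimes\pi)$ of the inverse of the diagonally killed generator. A companion formula gives the largest possible probability of meeting before any given time. A single lazy chain on a tree attains all these bounds. In particular, simple random walks on a bounded-degree planar graph with $n$ vertices have expected meeting time at least of order $n\log n$, and this order is optimal.

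## 1. Introduction

Let $P$ be an irreducible transition matrix on $[n]$, $n\ge2$, reversible with respect to $\pi$. The *graph of $P$* joins distinct states $x,y$ whenever $P_{xy}>0$. Run two independent discrete-time chains $X,Y$ with transition matrix $P$, both started from $\pi$, and put
$$\tau=\inf\{t\ge0:X_t=Y_t\},\qquad t^\pi_{\rm meet}=\mathbf E[\tau].$$

Van Belle and Klimovsky [BK24] study $\tau$ through the *diagonally killed generator*
$$L_{\rm kill}=I-(P\otimes P)E,$$
where $E$ sets a function on $[n]^2$ to zero on the diagonal. Let $\sigma_{\min}$ be its least singular value in $\ell^2(\pi\otimes\pi)$. If $M(x,y)$ is the expected meeting time from $(x,y)$, first-step analysis gives $L_{\rm kill}^{-1}\mathbf 1=\mathbf 1+(P\otimes P)M$. Hence
$$1+t^\pi_{\rm meet}=\langle\mathbf 1,L_{\rm kill}^{-1}\mathbf 1\rangle\le 1/\sigma_{\min}.\tag{1.1}$$
For a periodic chain, both sides are read as infinite.

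They prove $t^\pi_{\rm meet}\sim n$ on dense Erdős–Rényi graphs. Their revised paper proves $t^\pi_{\rm meet}\sim\|\pi\|_2^{-2}$ under a singular gap condition. No chain can improve on this order, because $\mathbf P(\tau<t)\le t\|\pi\|_2^2$. How close to it can a chain come if its graph must be planar?

We answer this question, up to constant factors, for every $\pi$ and every excluded minor.

**Outline of the article.** Sections 1.1 and 1.2 state the results, and Section 1.3 reviews earlier work. Section 2 expresses meeting probabilities as capacities. Section 3 constructs vertex weights on minor-free graphs, which give the lower bound in Section 4. Section 5 builds the optimal tree. Section 6 proves the applications, and Section 7 discusses what remains open.

### 1.1. A formula for the least meeting time

Label the states so that $\pi_1\ge\dots\ge\pi_n$. For $k\in[n]$ and $\lambda\in[0,1]$, set
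$$\Pi_k=\sum_{i\le k}\pi_i,\qquad S_k=\sum_{i<k}\pi_i^2,\qquad R_k(\lambda)=\sum_{i\le k}\frac1{\Pi_i+\lambda},$$
and define
$$\gamma_\lambda(\pi)=\min_{k\in[n]}\Big\{S_k+\frac1{R_k(\lambda)}\Big\},\qquad T(\pi)=\frac1{\gamma_0(\pi)}.\tag{1.2}$$
Taking $k=1$ shows that $T(\pi)\ge1/\pi_1\ge1$.

**Theorem 1.1 (Lower bound on the meeting time).** *Let $h\ge3$. There is a constant $A=O(h^4\log h)$ with the following property. If $P$ is irreducible and reversible and its graph has no $K_h$ minor, then*
$$\mathbf P(\tau<t)\le A\,t\,\gamma_{1/t}(\pi)\qquad\text{for all integers }t\ge1,\tag{1.3}$$
*and*
$$\frac1{\sigma_{\min}}\ \ge\ 1+t^\pi_{\rm meet}\ \ge\ \frac{T(\pi)}{24A}.\tag{1.4}$$

Planar graphs are covered by $h=5$. There is no assumption on degrees, edge weights or mixing. Call $P$ *lazy* if $P_{xx}\ge\frac12$ for all $x$.

**Theorem 1.2 (A tree attains the bounds).** *There are universal constants $c,C>0$ such that every positive probability vector $\pi$ on $[n]$ is the stationary distribution of a lazy reversible chain whose graph is a tree and which satisfies*
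$$\mathbf P(\tau<t)\ge c\min\{1,t\,\gamma_{1/t}(\pi)\}\qquad\text{for all integers }t\ge1,\tag{1.5}$$
*and*
$$1+t^\pi_{\rm meet}\ \le\ \frac1{\sigma_{\min}}\ \le\ C\,T(\pi).\tag{1.6}$$

Trees have no $K_3$ minor. So for each fixed $h$, the two theorems identify the optimum over all $K_h$-minor-free reversible chains with stationary distribution $\pi$. Passing from trees to any proper minor-closed class gains only a constant factor.

*Remark 1.1 (Meaning of the two terms).* The term $S_k$ accounts for meetings at the $k-1$ heaviest states. The sum $R_k$ acts as a series resistance, with one contribution from each spatial scale. Both are needed. For uniform $\pi$ one finds $T(\pi)\asymp n\log n$. If one state has mass $\theta\in[1/n,1/2]$ and the others have equal mass, then $T(\pi)\asymp\min\{\theta^{-2},\,n\log(1/\theta)\}$.

### 1.2. Meeting times of random walks on minor-free graphs

Below, "random walk" means either the simple or the lazy simple random walk. Start coalescing random walks with one particle at every vertex, and let $N_t$ be the number of particles at time $t$.

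**Corollary 1.3 (Bounded degrees).** *Consider random walk on a connected $K_h$-minor-free graph with $n\ge2$ vertices and maximum degree $\Delta$. Then*
$$1+t^\pi_{\rm meet}\ge c_h\,\frac n\Delta\log\frac{en}\Delta.\tag{1.7}$$
*Moreover, for $2\le t\le n$ and with constants depending only on $h$ and $\Delta$,*
$$\frac{\mathbf E[N_t]}n\ge c\,\frac{\log t}t,\qquad \frac1n\sum_x\mathbf P_{x,x}\big(X_s\ne Y_s\text{ for }1\le s\le t\big)\le\frac C{\log t}.\tag{1.8}$$

For bounded $\Delta$, the order $n\log n$ is attained by the lazy walk on the binary tree [KMS19]. The orders in (1.8) are those of $\mathbb Z^2$; see [BG80] for the particle density.

For unbounded degrees there is an exact threshold at which the prediction $t^\pi_{\rm meet}\asymp\|\pi\|_2^{-2}$ becomes impossible.

**Corollary 1.4 (Threshold for linear meeting time).** *Let $\psi:(0,1]\to(0,\infty)$ be non-increasing, with $\int\psi=1$ and $\int\psi^2<\infty$. Put $\Psi(u)=\int_0^u\psi$ and $\pi_i=\Psi(i/n)-\Psi((i-1)/n)$, so that $\|\pi\|_2^{-2}\asymp n$. Fix $h\ge3$.*

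*If*
$$\int_0^1\frac{du}{\Psi(u)}=\infty,$$
*then $t^\pi_{\rm meet}/n\to\infty$, uniformly over $K_h$-minor-free reversible chains with stationary distribution $\pi$. If the integral is finite, there are such chains on trees with $t^\pi_{\rm meet}=O(n)$.*

For $\psi(u)\asymp\log^\beta(e/u)$ the integral diverges exactly when $\beta\le1$. The borderline case corresponds to an exponential degree tail.

**Corollary 1.5 (Exponential degree tails).** *Fix $h\ge3$ and $\alpha>0$. For all large $n$, random walk on a connected $n$-vertex $K_h$-minor-free graph with $\sum_xe^{\alpha\deg x}\le n\log n$ satisfies $t^\pi_{\rm meet}\ge c_{h,\alpha}\,n\log\log n$.*

For small $\alpha$, the hypothesis holds with high probability for uniform random planar triangulations. This follows from Markov's inequality, because their root degree has an exponential tail uniformly in $n$ [AS03, Section 4].

### 1.3. Related literature

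Durrett [Dur10] predicted that on well-mixing graphs the meeting time equals $\|\pi\|_2^{-2}$ times a local factor. Besides [BK24], see [HLYZ22] for the configuration model and [KPT26] for the largest Erdős–Rényi component. General bounds are in [KMS19], and a Kronecker product formula is in [GPB18]. Cox [Cox89] found the order $n\log n$ on the two-dimensional torus.

The closest results for planar graphs concern a single walk. Jonasson and Schramm [JS00] used logarithmic resistance estimates to bound the cover time of bounded-degree planar graphs from below by $cn\log^2n$. Such estimates do not transfer directly to meeting times. Aldous's comparison [Ald91] bounds meeting times from *above* by hitting times, and on the comb two recurrent walks collide only finitely often [KP04].

Limits of finite planar graphs are recurrent under bounded degrees [BS01] and under exponential degree tails [GN13]. Hutchcroft and Peres [HP15] proved that recurrent reversible random graphs have the infinite collision property. For bounded-degree planar graphs, these results give the qualitative form of the second estimate in (1.8), without a rate. We know of no earlier quantitative improvement on $\|\pi\|_2^{-2}$ for the whole class of planar graphs.

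The vertex weights of Section 3 come from the work on eigenvalue bounds by Biswal, Lee and Rao [BLR10], Kelner, Lee, Price and Teng [KLPT11], and Lee [Lee21]. Sums of the $k$ largest degrees already appear in [Lee21]. Proposition 3.1 is a version of their uniformization theorem for an arbitrary measure. We include a proof, which follows their strategy of duality and random sampling. The new ingredients are the two-walk test function of Section 4, formula (1.2), and the matching construction of Section 5.

## 2. Meeting times: a variational representation

We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$. The norms of $\ell^2(\pi\otimes\pi)$ and $\ell^2(\pi)$ are $\|\cdot\|$ and $\|\cdot\|_\pi$.

Put $\mathcal P=P\otimes P$ and $\mathcal E(F)=\langle F,(I-\mathcal P)F\rangle$. We also use the form in which one walk moves at a time:
$$\mathcal D(F)=\frac12\sum_{x,x'}\pi_xP_{xx'}\Big(\|F(x,\cdot)-F(x',\cdot)\|_\pi^2+\|F(\cdot,x)-F(\cdot,x')\|_\pi^2\Big).$$
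Both forms are diagonal in the product eigenbasis of $P$. For eigenvalues $a,b$ of $P$, their eigenvalues are $1-ab$ and $(1-a)+(1-b)$. The eigenvalues of a lazy chain are non-negative. Therefore
$$\mathcal E(F)\le\mathcal D(F)\le4\|F\|^2,\qquad\text{and}\qquad\mathcal D(F)\le2\mathcal E(F)\ \text{ if $P$ is lazy}.\tag{2.1}$$
Define
$$\operatorname{cap}(\lambda)=\min\{\lambda\|F\|^2+\mathcal D(F):F=1\text{ on the diagonal}\}.$$
The following is the standard Dirichlet principle for the pair chain; compare [AF02, Chapter 3].

**Lemma 2.1.** *For integers $t\ge1$, we have $\mathbf P(\tau<t)\le e\,t\operatorname{cap}(1/t)$. If $P$ is lazy, then also $\mathbf P(\tau<t)\ge\frac14t\operatorname{cap}(1/t)$.*

*Proof.* Let $z=t/(t+1)$ and $H(x,y)=\mathbf E_{x,y}[z^\tau]$. The function $(I-z\mathcal P)H$ is supported on the diagonal, where $H=1$. Hence, among functions equal to $1$ on the diagonal, $H$ minimizes the positive definite form
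$$\langle F,(I-z\mathcal P)F\rangle=z\big(t^{-1}\|F\|^2+\mathcal E(F)\big).$$
The minimum equals $\langle\mathbf 1,(I-z\mathcal P)H\rangle=(1-z)\mathbf E[z^\tau]$. Thus
$$\mathbf E[z^\tau]=t\min_F\{t^{-1}\|F\|^2+\mathcal E(F)\}.$$

Since $z^t\ge1/e$, we have $\mathbf P(\tau<t)\le e\,\mathbf E[z^\tau]$. By stationarity,
$$\mathbf P(jt\le\tau<(j+1)t)\le\mathbf P(\tau<t)\qquad(j\ge0).\tag{2.2}$$
Since $z^t\le\frac12$, this gives $\mathbf E[z^\tau]\le2\mathbf P(\tau<t)$. Now apply (2.1). ∎

## 3. Vertex weights on minor-free graphs

Let $G$ be a connected graph on $[n]$, and let $\omega:[n]\to[0,1]$. Write $\ell_\omega(x,y)$ for the least total weight of the vertices of a path from $x$ to $y$. Endpoints are included, so $\ell_\omega(x,x)=\omega(x)$. Put
$$B_\omega(x)=\{y:\ell_\omega(x,y)<1\}.$$
This set may be empty.

**Proposition 3.1.** *Let $G$ have no $K_h$ minor, let $\pi$ be a positive probability vector, and let $k\ge1$. There is $\omega:[n]\to[0,1]$ such that*
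$$\sum_x\omega(x)^2\le A_0k\qquad\text{and}\qquad\pi(B_\omega(x))\le\frac1k\ \text{ for all }x,$$
*where $A_0=O(h^4\log h)$ and $A_0\ge1$.*

We first record a way of finding minors.

**Lemma 3.2.** *Let $H$ be a graph, and assign a vertex $u_i$ of $G$ to each vertex $i$ of $H$. Suppose that each edge $e=ij$ of $H$ carries a connected vertex set $\Gamma_e$ of $G$ containing $u_i$ and $u_j$. Suppose also that $\Gamma_e\cap\Gamma_f=\emptyset$ whenever $e$ and $f$ have no common endpoint. If $H$ has a $K_{h^2}$ minor, then $G$ has a $K_h$ minor.*

*Proof.* For a connected subgraph $H'\subset H$ with at least one edge, the set $\Gamma(H')=\bigcup_{e\in H'}\Gamma_e$ is connected. Two such sets intersect if the subgraphs share a vertex, and are disjoint otherwise.

Index the $h^2$ branch trees of the minor in $H$ as $Q_a$, for $a\in[h]$, and $Q_{ab}$, for ordered pairs $a\ne b$. Define two families of subgraphs:

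- $H_a$ consists of $Q_a$ and one edge from $Q_a$ to each $Q_{ab}$;
- $H_{\{a,b\}}$ consists of $Q_{ab}$, $Q_{ba}$ and one edge between them.

Within each family the subgraphs are vertex-disjoint, and $H_{\{a,b\}}$ meets $H_c$ exactly when $c\in\{a,b\}$.

Thus the sets $\Gamma(H_a)$ are disjoint and connected. In each $\Gamma(H_{\{a,b\}})$, choose a shortest path from $\Gamma(H_a)$ to $\Gamma(H_b)$. These paths are pairwise disjoint, and their interiors avoid every $\Gamma(H_c)$. This is a $K_h$ minor. ∎

*Proof of Proposition 3.1.* **Step 1: duality.** Consider a random path $\eta$ with a deterministic starting vertex, whose endpoint has law at most $k\pi$ pointwise. Its *load* is the vector $f(v)=\Pr(v\in\eta)$. The convex hull of all such loads is a polytope that does not contain $0$. Let $f_*$ be its point of least Euclidean norm $|\cdot|$. Then $f\cdot f_*\ge|f_*|^2$ for every load $f$. Set
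$$\omega=\min\{1,f_*/|f_*|^2\}.$$

Suppose that $\pi(B_\omega(x))>1/k$. Draw an endpoint from $\pi(\,\cdot\mid B_\omega(x))$, and join $x$ to it by a path of weight less than $1$. The truncation in $\omega$ is inactive on such paths. The resulting load therefore satisfies $f\cdot f_*<|f_*|^2$, a contradiction.

Since $\sum_x\omega(x)^2\le|f_*|^{-2}$, it remains to bound $|f_*|$ from below.

**Step 2: a random connected set.** Write $f_*$ as a mixture of loads, with random index $\xi$. Given $\xi$, take two independent paths from the corresponding law. Let $U,U'$ be their endpoints and $\Gamma$ their union. The paths have the same starting vertex, so $\Gamma$ is connected. Also $\Pr(v\in\Gamma)\le2f_*(v)$.

Let $\rho$ be the law of $U$, and put $\nu=(\rho+\pi)/2$. Then
$$p(u,v):=\Pr(U=u,U'=v)\le k\rho(u)\pi(v)\le4k\,\nu(u)\nu(v).$$

**Step 3: sampling.** By Theorem A.1, there is $D=O(h^2\sqrt{\log h})$, with $D\ge1$, such that an $N$-vertex graph without a $K_{h^2}$ minor has at most $DN$ edges. Take $N=\lceil16Dk\rceil+1$, and draw $u_1,\dots,u_N$ independently from $\nu$.

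Given these points, do the following independently for each $i<j$. Include the edge $ij$ with probability
$$\frac{p(u_i,u_j)}{4k\,\nu(u_i)\nu(u_j)}.$$
If it is included, draw $\Gamma_{ij}$ from the law of $\Gamma$ conditioned on $(U,U')=(u_i,u_j)$.

After averaging over the points, each edge is present with probability $1/(4k)$. Given that it is present, its set has the law of $\Gamma$. Disjoint pairs of indices give independent outcomes. The expected number of edges is
$$b=\frac{N(N-1)}{8k},\qquad\text{and}\qquad 2DN\le b\lesssim D^2k.$$
The expected number of unordered pairs of disjoint edges whose sets intersect is at most
$$\frac{b^2}2\sum_v\big(2f_*(v)\big)^2=2b^2|f_*|^2.$$

Delete one edge from each such pair. By Lemma 3.2 the remaining graph has no $K_{h^2}$ minor, so it has at most $DN\le b/2$ edges. Taking expectations gives $b-2b^2|f_*|^2\le b/2$. Hence $|f_*|^{-2}\le4b\lesssim D^2k$. ∎

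## 4. The lower bound

We average test functions over dyadic scales. Their energies add up to a constant factor, because their supports shrink geometrically.

**Lemma 4.1.** *If $|g_j|\le b_j$ and $\pi(\operatorname{supp}g_j)\le2^{1-j}$ for $0\le j\le J$, then*
$$\Big\|\sum_jg_j\Big\|_\pi^2\le12\sum_j2^{-j}b_j^2.$$

*Proof.* We have
$$|\langle g_i,g_j\rangle_\pi|\le2\cdot2^{-|i-j|/2}\,(2^{-i/2}b_i)(2^{-j/2}b_j).$$
Sum over $i,j$, using $xy\le(x^2+y^2)/2$ and $\sum_{d\in\mathbb Z}2^{-|d|/2}<6$. ∎

**Proposition 4.2.** *If the graph of $P$ has no $K_h$ minor, then $\operatorname{cap}(\lambda)\lesssim A_0\gamma_\lambda(\pi)$ for all $\lambda\in(0,1]$.*

*Proof.* Fix $k\in[n]$ and put $J=\lfloor\log_2k\rfloor$. For $0\le j\le J$, let $\omega_j$ be given by Proposition 3.1 with parameter $2^j$. Since $\omega_j\le1$ and $\pi$ is sorted,
$$\sum_x\pi_x\omega_j(x)^2\le\Pi_{2^j}+\pi_{2^j}A_02^j\le2A_0\Pi_{2^j}.\tag{4.1}$$

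Let $a_0,\dots,a_J\ge0$ have sum $1$. Define
$$\Phi_j(x,y)=\big(1-\ell_{\omega_j}(x,y)\big)_+,\qquad\Phi=\sum_ja_j\Phi_j,$$
$$d(x)=\sum_ja_j\omega_j(x),\qquad\Phi'(x,y)=d(x)\mathbb 1\{x=y\}.$$
Then $F=\Phi+\Phi'$ equals $1$ on the diagonal.

For adjacent $x,x'$,
$$|\Phi_j(x,\cdot)-\Phi_j(x',\cdot)|\le\max\{\omega_j(x),\omega_j(x')\}.$$
This difference is supported on $B_{\omega_j}(x)\cup B_{\omega_j}(x')$, which has mass at most $2^{1-j}$. The function $\Phi$ is symmetric. Lemma 4.1, the stationarity of $\pi$ and (4.1) therefore give
$$\mathcal D(\Phi)\lesssim\sum_j2^{-j}a_j^2\sum_x\pi_x\omega_j(x)^2\lesssim A_0\sum_j2^{-j}a_j^2\Pi_{2^j}.$$
Applying Lemma 4.1 to each $\Phi(x,\cdot)$ gives $\|\Phi\|^2\lesssim\sum_j2^{-j}a_j^2$.

We turn to $\Phi'$. For $x<k$ we use $d(x)\le1$. For $x\ge k$ we have $\pi_x\le1/k\le2^{-j}$ for all $j\le J$. Lemma 4.1, applied to functions supported on $\{x\}$, then yields
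$$\pi_xd(x)^2\lesssim\sum_j2^{-j}a_j^2\omega_j(x)^2.$$
By (2.1) and (4.1),
$$\lambda\|\Phi'\|^2+\mathcal D(\Phi')\le5\sum_x\pi_x^2d(x)^2\lesssim S_k+A_0\sum_j2^{-j}a_j^2\Pi_{2^j}.$$

Altogether,
$$\operatorname{cap}(\lambda)\lesssim S_k+A_0\sum_j\frac{a_j^2}{r_j},\qquad r_j=\frac{2^j}{\Pi_{2^j}+\lambda}.$$
Choose $a_j$ proportional to $r_j$, so that the last sum equals $1/\sum_jr_j$. Grouping the terms of $R_k(\lambda)$ into blocks $2^j\le i<2^{j+1}$ shows that $\sum_jr_j\ge R_k(\lambda)$. Minimizing over $k$ completes the proof. ∎

*Proof of Theorem 1.1.* Lemma 2.1 and Proposition 4.2 give (1.3), with $A$ a universal multiple of $A_0$.

For (1.4), write $T=T(\pi)$. If $T\le12A$, there is nothing to prove beyond (1.1). Otherwise put $t=\lceil T/(12A)\rceil\le T/(6A)$.

- If $t\le1/(2\pi_1)$, then $\mathbf P(\tau<t)\le t\|\pi\|_2^2\le\frac12$.
- If $t>1/(2\pi_1)$, then $\Pi_i+1/t\le3\Pi_i$ for all $i$. Hence $\gamma_{1/t}\le3/T$, and (1.3) gives $\mathbf P(\tau<t)\le\frac12$.

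In both cases $t^\pi_{\rm meet}\ge t/2\ge T/(24A)$. ∎

## 5. An optimal chain on a tree

### 5.1. Construction

We arrange the states as consecutive intervals, heaviest first, and define the parent map by halving positions.

Let $w_x$ be the power of two with $\pi_x/2<w_x\le\pi_x$. Put
$$W_x=\sum_{i\le x}w_i,\qquad Z=W_n\in(\tfrac12,1],\qquad I_x=(W_{x-1},W_x].$$
The $w_x$ are non-increasing, so $W_{x-1}$ is a multiple of $w_x$. Thus each $I_x$ is a dyadic interval. Write $\iota(p)=x$ for $p\in I_x$.

For $x\ge2$ we have $W_x\le2W_{x-1}$, so the dyadic interval $\frac12I_x$ lies in $(0,W_{x-1}]$. It is shorter than every earlier interval. It is therefore contained in a single $I_y$ with $y<x$. Declare $\varphi(x)=y$ to be the parent of $x$, and set $\varphi(1)=1$. This defines a tree rooted at $1$, and
$$\iota(p/2)=\varphi(\iota(p))\qquad(0<p\le Z).$$

Give the edge $\{x,\varphi(x)\}$ conductance $w_x/6$. For neighbours $x,y$, let $P_{xy}$ be the conductance of their edge divided by $\pi_x$. Put the remaining probability on $P_{xx}$. The children of $y$ have total weight at most $2w_y$, so the conductances at $y$ sum to at most $w_y/2$. Thus $P$ is lazy and reversible with respect to $\pi$.

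### 5.2. Reduction to one dimension

Let $q,q'$ be independent and uniform on $(Z/2,Z]$. Denote their expectation by $\mathbb E$ and the associated $L^2$ norm by $\|\cdot\|_*$. Put
$$v_r=\iota(2^{-r}q),\qquad v'_s=\iota(2^{-s}q'),\qquad F_{r,s}=F(v_r,v'_s).$$
Then $v_{r+1}=\varphi(v_r)$. Splitting $(0,Z]$ into the intervals $2^{-r}(Z/2,Z]$ gives
$$\sum_xw_xg(x)=\frac Z2\sum_{r\ge0}2^{-r}\,\mathbb E[g(v_r)].\tag{5.1}$$
Applying this identity in both variables, we obtain $\|F_{0,0}\|_*\lesssim\|F\|$ and
$$\sum_{r,s\ge0}2^{-r-s}\Big(\|F_{r+1,s}-F_{r,s}\|_*^2+\|F_{r,s+1}-F_{r,s}\|_*^2\Big)\lesssim\mathcal D(F).\tag{5.2}$$

Let $K_r=\iota(2^{-r}Z)$, and let $L\ge1$ be the least $r$ with $K_r=1$. Then $K_0=n$, the $K_r$ are non-increasing, and $v_r\le K_r$.

For $r<L$ we have $W_{K_r}\le2W_{K_r-1}\le2^{1-r}$. Also $w_1<2^{1-L}$, because $K_{L-1}\ge2$. Consequently,
$$\Pi_{K_r}\le4\cdot2^{-r},\qquad\pi_{K_r}\le\frac{4\cdot2^{-r}}{K_r}\qquad(0\le r\le L).\tag{5.3}$$

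Let $\kappa_r(q,q')$ be the integral kernel of conditional expectation given $v_r$. It equals $1/\Pr(v_r=x)$ when $v_r=v'_r=x$, and is zero when $v_r\ne v'_r$. Define
$$m_r=\mathbb E[\kappa_rF_{0,0}].$$
Since $\kappa_L=1$, we have $m_L=\mathbb E[F_{0,0}]$.

**Lemma 5.1.** *If $F=1$ on the diagonal, then $m_r^2\lesssim K_r\|F\|^2$ for all $r\le L$, and*
$$\sum_{r=0}^L\frac{(1-m_r)^2}{4^rK_r}+\sum_{r=0}^{L-1}\frac{(m_r-m_{r+1})^2}{2^rK_r}\lesssim\mathcal D(F).\tag{5.4}$$

*Proof.* The conditional expectations form a decreasing sequence of orthogonal projections, the $r$-th of rank at most $K_r$. The squared $L^2$ norm of the kernel of a projection is its rank. Hence
$$\|\kappa_r\|_*^2\le K_r,\qquad\|\kappa_r-\kappa_{r+1}\|_*^2\le K_r.$$
The first claim follows by Cauchy–Schwarz.

On the support of $\kappa_r$ we have $F_{r,r}=1$, and $\mathbb E[\kappa_r]=1$. Therefore
$$(1-m_r)^2\le K_r\|F_{r,r}-F_{0,0}\|_*^2.$$
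The function $F_{r+1,0}$ depends on $q$ only through $v_{r+1}$, so it is orthogonal to $\kappa_r-\kappa_{r+1}$. Therefore
$$(m_r-m_{r+1})^2\le K_r\|F_{r+1,0}-F_{0,0}\|_*^2.$$

For $\theta\in\{2,4\}$ and any sequence $(g_r)$ in $L^2$, we have Hardy's inequality
$$\sum_r\theta^{-r}\|g_r-g_0\|_*^2\lesssim\sum_r\theta^{-r}\|g_{r+1}-g_r\|_*^2.$$
It follows from the triangle inequality and Young's inequality for convolution with the summable sequence $(\theta^{-i/2})_{i\ge1}$.

Apply it with $\theta=4$ and $g_r=F_{r,r}$, and then with $\theta=2$ and $g_r=F_{r,0}$. In the first case, split each increment at $F_{r+1,r}$. In both cases (5.2) bounds the right-hand side by a constant times $\mathcal D(F)$. ∎

The left-hand side of (5.4) is the energy of a ladder network. We now compare it with (1.2).

**Proposition 5.2.** *Let $\lambda\in[0,1]$. If $F=1$ on the diagonal and $m_L\le\frac14$, then*
$$\mathcal Q:=\lambda\|F\|^2+\mathcal D(F)\gtrsim\gamma_\lambda(\pi).$$

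*Proof.* Let $j$ be the largest $r\le L$ with $m_r\ge\frac12$, and set $j=0$ if there is none. Put $k=K_j$. We show that both $S_k$ and $1/R_k(\lambda)$ are $\lesssim\mathcal Q$.

For $r>j$ we have $m_r<\frac12$. By (5.3) and (5.4),
$$S_k=\sum_{r=j+1}^L\ \sum_{K_r\le x<K_{r-1}}\pi_x^2\le\sum_{r=j+1}^L\pi_{K_r}\Pi_{K_{r-1}}\lesssim\sum_{r=j+1}^L\frac1{4^rK_r}\lesssim\mathcal Q.$$

If no $m_r$ reaches $\frac12$, then $k=n$. The term $r=0$ of (5.4) gives $\mathcal Q\gtrsim1/n$, while $R_n(\lambda)\ge n/2$. This settles that case, so assume $m_j\ge\frac12$.

Let $i$ be the least index in $[j,L]$ with $2^{-i}\le\lambda$, and set $i=L$ if there is none.

*Case 1: $m_i\ge\frac38$.* Then $i<L$, so $2^{-i}\le\lambda$. Lemma 5.1 gives $\mathcal Q\gtrsim\lambda/K_i$. Since $K_i\le k$, (5.3) gives
$$R_k(\lambda)\ge\frac{K_i}{\Pi_{K_i}+\lambda}\ge\frac{K_i}{5\lambda}.$$
Hence $1/R_k(\lambda)\lesssim\mathcal Q$.

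*Case 2: $m_i<\frac38$.* Then $m_j-m_i\ge\frac18$. By Cauchy–Schwarz and (5.4),
$$1\lesssim\mathcal Q\sum_{r=j}^{i-1}2^rK_r.$$
For $x\le k$, let $r(x)$ be the largest $r\in[j,i-1]$ with $K_r\ge x$. Then $\lambda<2^{-r(x)}$, and (5.3) gives $\Pi_x+\lambda\le5\cdot2^{-r(x)}$. Thus
$$\sum_{r=j}^{i-1}2^rK_r=\sum_{x\le k}\sum_{r=j}^{r(x)}2^r\le2\sum_{x\le k}2^{r(x)}\le10R_k(\lambda).$$
Again $1/R_k(\lambda)\lesssim\mathcal Q$. ∎

### 5.3. Proof of Theorem 1.2

Let $F=1$ on the diagonal. If $m_L>\frac14$, Lemma 5.1 gives $\|F\|^2\gtrsim1$, since $K_L=1$. Otherwise Proposition 5.2 applies. Hence
$$\operatorname{cap}(\lambda)\gtrsim\min\{\lambda,\gamma_\lambda(\pi)\},$$
and (1.5) follows from Lemma 2.1.

For (1.6), write $T=T(\pi)$. We first bound the relaxation time. For $f:[n]\to\mathbb R$ we have $f(v_L)=f(1)$. By Cauchy–Schwarz, for every $r$,
$$\|f(v_r)-f(1)\|_*^2\le2^L\sum_{i<L}2^{-i}\|f(v_{i+1})-f(v_i)\|_*^2.$$
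Multiply by $2^{-r}$, sum over $r$, and use (5.1) on both sides. This gives
$$\operatorname{Var}_\pi(f)\lesssim2^L\langle f,(I-P)f\rangle_\pi.$$
By (5.3), $2^L\le4/\pi_1\le4T$. The form $\mathcal D$ has the same spectral gap as $P$. So every $u$ on $[n]^2$, with $\pi\otimes\pi$-mean $\hat u$, satisfies
$$\|u-\hat u\|^2\lesssim T\,\mathcal D(u).\tag{5.5}$$

Now suppose that $u$ vanishes on the diagonal, and put $\bar u=\mathbb E[u_{0,0}]$. If $\bar u\ne0$, apply Proposition 5.2 with $\lambda=0$ to $F=1-u/\bar u$, for which $m_L=0$. We obtain $\bar u^2\lesssim T\,\mathcal D(u)$, and this is trivial if $\bar u=0$. Also
$$|\bar u-\hat u|\le\|u_{0,0}-\hat u\|_*\lesssim\|u-\hat u\|.$$
Together with (5.5) and (2.1), these estimates yield
$$\|u\|^2\lesssim T\,\mathcal D(u)\le2T\,\mathcal E(u).$$

Thus, on functions vanishing on the diagonal, the self-adjoint operator $I-E\mathcal PE$ has an inverse of norm $\lesssim T$. Finally,
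$$L_{\rm kill}^{-1}=I+\mathcal P\,(I-E\mathcal PE)^{-1}E,$$
so $1/\sigma_{\min}\lesssim1+T\le2T$. Together with (1.1), this proves (1.6). ∎

## 6. Application to random walks

*Proof of Corollary 1.3.* Put $\theta=\Delta/n$, so that $\pi_1\le\theta\le1$. For $\lambda\in[0,1]$, set
$$s=\min\{1/\lambda,1/\theta\},\qquad k=\Big\lceil\frac1{\theta\log(es)}\Big\rceil\le n.$$
Then $S_k\le(k-1)\theta^2\le\theta/\log(es)$. Since $\Pi_i\le i\theta$,
$$R_k(\lambda)\ge\frac1\theta\log\Big(1+\frac{k\theta}{\theta+\lambda}\Big)\ge\frac1\theta\log\Big(1+\frac s{2\log(es)}\Big)\gtrsim\frac{\log(es)}\theta.$$
Hence $\gamma_\lambda\lesssim\theta/\log(es)$. With $\lambda=0$, (1.4) gives (1.7). With $\lambda=1/t$, (1.3) and (2.2) give
$$\mathbf P(\tau\le t)\le C_{h,\Delta}\,\frac t{n\log t}\qquad(2\le t\le n).\tag{6.1}$$

Partition the vertices according to which of their particles have merged by time $t$. The squared $\pi$-masses of the $N_t$ classes sum to at least $1/N_t$, and this sum has expectation $\mathbf P(\tau\le t)$. Jensen's inequality gives $\mathbf E[N_t]\ge1/\mathbf P(\tau\le t)$. This proves the first estimate in (1.8).

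By time reversal,
$$\mathbf P(\tau=t)=\sum_x\pi_x^2\,\mathbf P_{x,x}(X_s\ne Y_s\text{ for }1\le s\le t).$$
The right-hand side is non-increasing in $t$, so it is at most $\mathbf P(\tau\le t)/t$. Now use (6.1) and $\pi_x\ge1/(\Delta n)$. ∎

*Proof of Corollary 1.4.* Here $\Pi_i=\Psi(i/n)$. If the integral is finite, then
$$T(\pi)\le R_n(0)\le n\int_0^1\frac{du}{\Psi(u)},$$
and Theorem 1.2 applies.

If it is infinite, fix $\delta\in(0,1)$ and take $k=\lfloor\delta n\rfloor$. Then
$$nS_k\le\int_0^\delta\psi^2,\qquad\frac{R_k(0)}n\ge\int_{1/n}^{\delta}\frac{du}{\Psi(u)}\longrightarrow\infty.$$
Letting $n\to\infty$ and then $\delta\to0$ gives $n\gamma_0(\pi)\to0$. Apply (1.4). ∎

*Proof of Corollary 1.5.* By Jensen's inequality, the average of the $i$ largest degrees is at most $\alpha^{-1}\log(n\log n/i)$. The sum of all degrees is at least $n$. Therefore
$$\Pi_i\le\frac i{\alpha n}\log\frac{n\log n}i.$$
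Take $k=\lceil n/\log^4n\rceil$. Then $S_k\le k\pi_1^2=O_\alpha\big(1/(n\log^2n)\big)$, while
$$R_k(0)\ge\alpha n\int_1^k\frac{du}{u\log(n\log n/u)}=(1-o(1))\,\alpha n\log\log n.$$
The claim follows from (1.4). ∎

## 7. Discussion

Without a restriction on the graph, the chain that resamples from $\pi$ at every step has $1+t^\pi_{\rm meet}=\|\pi\|_2^{-2}$. Theorems 1.1 and 1.2 show that, for reversible chains, excluding a fixed minor multiplies this optimum by a factor of order $T(\pi)\|\pi\|_2^2$. The same factor applies to the best possible value of $1/\sigma_{\min}$.

The lower bounds pass to the synchronous voter model. Start it from independent fair binary opinions. By duality, the probability of consensus by time $t$ is
$$\mathbf E[2^{1-N_t}]\le\mathbf E[1/N_t]\le\mathbf P(\tau\le t),$$
which (1.3) controls.

Several questions remain open.

1. Theorem 1.2 uses edge weights and holding probabilities. We have not determined the optimum over simple random walks on simple planar graphs with a prescribed degree sequence.
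2. Corollary 1.5 uses only the degrees, and we do not claim that it is sharp for random triangulations.
3. We have not optimized the dependence on $h$. The best constant in front of $n\log n$ for planar graphs is also unknown.
4. Reversibility enters through Lemma 2.1. We do not know what replaces $T(\pi)$ for non-reversible chains.

## 8. Literature

- [AF02] D. Aldous and J. A. Fill. *Reversible Markov Chains and Random Walks on Graphs*. Unfinished monograph, 2002.
- [Ald91] D. Aldous. Meeting times for independent Markov chains. *Stochastic Process. Appl.* 38 (1991).
- [AS03] O. Angel and O. Schramm. Uniform infinite planar triangulations. *Comm. Math. Phys.* 241 (2003).
- [BG80] M. Bramson and D. Griffeath. Asymptotics for interacting particle systems on $\mathbb Z^d$. *Z. Wahrsch. Verw. Gebiete* 53 (1980).
- [BK24] T. M. van Belle and A. Klimovsky. Meeting times of Markov chains via singular value decomposition. arXiv:2406.04958 (2024), and its revised version.
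- [BLR10] P. Biswal, J. R. Lee and S. Rao. Eigenvalue bounds, spectral partitioning, and metrical deformations via flows. *J. ACM* 57 (2010).
- [BS01] I. Benjamini and O. Schramm. Recurrence of distributional limits of finite planar graphs. *Electron. J. Probab.* 6 (2001).
- [Cox89] J. T. Cox. Coalescing random walks and voter model consensus times on the torus in $\mathbb Z^d$. *Ann. Probab.* 17 (1989).
- [Dur10] R. Durrett. Some features of the spread of epidemics and information on a random graph. *Proc. Natl. Acad. Sci. USA* 107 (2010).
- [GN13] O. Gurel-Gurevich and A. Nachmias. Recurrence of planar graph limits. *Ann. of Math.* 177 (2013).
- [GPB18] M. George, R. Patel and F. Bullo. The meeting time of multiple random walks. arXiv:1806.08843.
- [HLYZ22] J. Hermon, S. Li, D. Yao and L. Zhang. Mean field behavior during the big bang regime for coalescing random walks. *Ann. Probab.* 50 (2022).
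- [HP15] T. Hutchcroft and Y. Peres. Collisions of random walks in reversible random graphs. *Electron. Commun. Probab.* 20 (2015).
- [JS00] J. Jonasson and O. Schramm. On the cover time of planar graphs. *Electron. Commun. Probab.* 5 (2000).
- [KLPT11] J. A. Kelner, J. R. Lee, G. N. Price and S.-H. Teng. Metric uniformization and spectral bounds for graphs. *Geom. Funct. Anal.* 21 (2011).
- [KMS19] V. Kanade, F. Mallmann-Trenn and T. Sauerwald. On coalescence time in graphs: When is coalescing as fast as meeting? *SODA* 2019; arXiv:1611.02460.
- [Kos84] A. V. Kostochka. Lower bound of the Hadwiger number of graphs by their average degree. *Combinatorica* 4 (1984).
- [KP04] M. Krishnapur and Y. Peres. Recurrent graphs where two independent random walks collide finitely often. *Electron. Commun. Probab.* 9 (2004).
- [KPT26] V. Koval, Y. Peres and P. Trapman. Meeting and coalescence times for random walks in the largest component of the Erdős–Rényi random graph. arXiv:2607.13183.
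- [Lee21] J. R. Lee. Conformal growth rates and spectral geometry on distributional limits of graphs. *Ann. Probab.* 49 (2021).
- [Tho84] A. Thomason. An extremal function for contractions of graphs. *Math. Proc. Cambridge Philos. Soc.* 95 (1984).

## Appendix A

**Theorem A.1 (Kostochka [Kos84], Thomason [Tho84]).** *There is a universal constant $C$ such that, for every $r\ge2$, a simple graph with $N$ vertices and no $K_r$ minor has at most $Cr\sqrt{\log r}\,N$ edges.*
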